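# Extrapolated Halpern Methods for Monotone or Weakly Sharp Split Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates $x^n$ of a Halpern method with weights $1/(n+2)$ are the arithmetic means of the points $\hat x^n=(n+1)x^n-nx^{n-1}$. For every averaged operator on a Hilbert space that has a fixed point, we prove that $\hat x^n$ itself converges strongly to the fixed point nearest to $x^0$. If the operator is also piecewise affine and the dimension is finite, the convergence is R-linear, although the error of $x^n$ has exact order $1/n$ unless $x^0$ is a fixed point. We apply these results, with a constant coupling step, to solvable split variational inequality problems that are monotone, or pseudomonotone and weakly sharp. In the latter case the extragradient steps must in general project onto the feasible sets, and a weak continuity condition is assumed in infinite dimensions. The analysis also reproduces the four iteration counts tabulated by Huy, Hien and Anh.

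**Keywords** Split variational inequality problem · Halpern iteration · Extrapolation · Strong convergence · Linear convergence

**Mathematics Subject Classification** 47H09 · 47J25 · 65B05 · 65K15

## 1 Introduction

Consider nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ in real Hilbert spaces, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F_i:\mathcal H_i\to\mathcal H_i$. Write
$$\mathrm{Sol}(C,F)=\{p\in C:\langle F(p),x-p\rangle\ge0\ \ \forall x\in C\}$$
for the solution set of the variational inequality $\mathrm{VIP}(C,F)$. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [5] asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,F_1):Ax\in \mathrm{Sol}(Q,F_2)\}.$$
The case $F_1=0$, $F_2=0$ is the split feasibility problem (SFP).

For inverse strongly monotone mappings, the method of [5] iterates an operator
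$$T=U_1\big(I+\delta A^*(U_2-I)A\big),\tag{1}$$
where $U_1,U_2$ are projected forward steps, and converges weakly. Strong convergence can be obtained from Halpern's iteration [9]
$$x^{n+1}=\frac1{n+2}\,x^0+\frac{n+1}{n+2}\,Tx^n .\tag{2}$$
Building on [13], Huy, Hien and Anh [12] took self-adaptive subgradient extragradient steps for $U_1,U_2$. They proved convergence to $x^*=P_\Omega(x^0)$ for Lipschitz pseudomonotone mappings under a weak continuity condition.

Their experiment shows a regularity that they do not discuss. On a problem in four variables, the tolerances $10^{-5},\dots,10^{-8}$ require $2575$, $8142$, $25746$ and $81415$ iterations. Each count is almost exactly $\sqrt{10}$ times the previous one, as would happen if the error were $d/n$ for a fixed vector $d$. This suggests a question: *is the slow convergence caused by a bias that can be subtracted from the iterates already computed?* An error $d/(n+1)$ is cancelled by
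$$\hat x^0=x^0,\qquad \hat x^n=(n+1)x^n-nx^{n-1}\quad(n\ge1).\tag{3}$$
Since $x^n$ is the mean of $\hat x^0,\dots,\hat x^n$, we are asking for a Tauberian theorem.

For affine $T$ we have $\hat x^n=T^nx^0$, and strong convergence for averaged $T$ is classical [2]. For nonlinear $T$ this identity fails. Moreover, $T^nx^0$ need not converge in norm, even for a product of two projections [11].

The known rates do not settle the question. Lieder [14] proved $\|x^n-Tx^n\|\le2\|x^0-x^*\|/(n+1)$ for nonexpansive $T$, and Park and Ryu [19] showed that this is optimal in the worst case. Boţ and Nguyen [4] give related estimates for velocities and residuals. Bounds of order $1/n$ show only that $\{\hat x^n\}$ is bounded. Under error bounds, sublinear rates for Halpern's iteration are obtained in [3]. Faster rates have been reached by changing the iteration, through second-order terms [22] or restarts [15, 17]. Restarts move the anchor, so the limit need no longer be the solution nearest to $x^0$. Dykstra's algorithm finds the nearest point of a polyhedron at a linear rate [6], but it works with the defining half-spaces, which for $\Omega$ are not given.

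We prove the following.

- If $T$ is averaged and has a fixed point, then $\hat x^n$ converges strongly to the nearest fixed point $x^*$. Equivalently, $n(x^n-Tx^n)\to x^0-x^*$, which gives the leading term of the residual on every instance (Theorem 1).
- If, in addition, $T$ is piecewise affine on a finite-dimensional space, then $\hat x^n\to x^*$ R-linearly. No nondegeneracy or uniqueness assumption is needed (Theorem 2).
- These conclusions extend to weakly sharp SVIPs satisfying the assumptions of [12], provided the coupling step is constant and the extragradient steps project onto $C$ and $Q$. The linear rate requires finite-dimensional polyhedral sets (Theorem 3). Neither weak sharpness nor the requirement on the projections can simply be omitted (Remark 2). Monotone problems and the SFP are covered by Corollary 1.

Formula (3) is a Richardson extrapolation; see Bach [1] for this idea in averaged gradient methods. Our main tool is a family of Lyapunov functions, one for each time lag. For lag one it reduces to the known potential for (2), used in [7, 19]. The passage from uniformly convergent means to convergence is Lorentz's Tauberian argument [16].

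Section 2 collects the tools, and Section 3 contains the algorithm and the main proofs. Section 4 returns to the experiment of [12].

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and arrows denote convergence in norm. We write $P_C$ for the projection onto a nonempty closed convex set $C$, and recall its standard properties.

**Lemma 1** *For $x,y\in\mathcal H$ and $z\in C$,*
$$\langle x-P_Cx,z-P_Cx\rangle\le0,\qquad \|P_Cx-P_Cy\|^2\le\langle P_Cx-P_Cy,x-y\rangle .$$
*For $\gamma>0$, a point $p$ lies in $\mathrm{Sol}(C,F)$ exactly when $p=P_C(p-\gamma F(p))$.*

**Definition 1** An operator $T:\mathcal H\to\mathcal H$ is

(i) *averaged* if there is $\nu>0$ such that, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(I-T)x-(I-T)y\|^2;\tag{4}$$

(ii) *piecewise affine* if $\mathcal H$ is finite-dimensional and is a finite union of closed convex polyhedra on each of which $T$ is affine.

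Projections satisfy (4) with $\nu=1$. A composition of operators satisfying (4) with constants $\nu_1,\nu_2$ satisfies it with $\frac12\min\{\nu_1,\nu_2\}$. Projections onto finite-dimensional polyhedra are piecewise affine [8, Chapter 4], and this property is preserved by sums and compositions.

**Lemma 2** *Let $T$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. If $\{x^n\}$ satisfies (2) for all $n\ge n_0$, then $x^n\to P_{\mathrm{Fix}(T)}(x^0)$.*

*Proof* For $n_0=0$ this is Wittmann's theorem [21]. In general, let $\{\tilde x^n\}$ satisfy (2) for all $n\geq 0$, with $\tilde x^0=x^0$. Then $(n+1)\|x^n-\tilde x^n\|$ is nonincreasing for $n\ge n_0$, so the two sequences have the same limit. □

**Lemma 3** ([20]) *Let $G$ be piecewise affine with $Z=G^{-1}(0)\neq\emptyset$. There are $\kappa,\varepsilon>0$ such that $\mathrm{dist}(s,Z)\le\kappa\|Gs\|$ whenever $\|Gs\|\le\varepsilon$.*

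The next fact is standard for split problems. We include its proof.

**Lemma 4** *Let $U_1,U_2$ be averaged, $\delta>0$ and $\delta\|A\|^2<1$. Suppose that $\Gamma=\{x\in\mathrm{Fix}(U_1):Ax\in\mathrm{Fix}(U_2)\}$ is nonempty. Then the operator (1) is averaged and $\mathrm{Fix}(T)=\Gamma$.*

*Proof* Put $N=(I-U_2)A$ and $V=I-\delta A^*N$. Nonexpansiveness of $U_2$ gives $2\langle Nx-Ny,Ax-Ay\rangle\ge\|Nx-Ny\|^2$. Hence
$$\|Vx-Vy\|^2\le\|x-y\|^2-\delta(1-\delta\|A\|^2)\|Nx-Ny\|^2 .\tag{5}$$
Thus $V$ and $T=U_1V$ are averaged. Clearly $\Gamma\subset\mathrm{Fix}(T)$. If $Tx=x$ and $y\in\Gamma$, then $\|x-y\|\le\|Vx-Vy\|$, and (5) forces $Nx=0$. So $Vx=x$, $U_1x=x$ and $x\in\Gamma$. □

A mapping $F$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. If $F$ is also continuous, then $\mathrm{Sol}(C,F)$ is closed and convex by Minty's lemma. We use a pointwise form of the weak sharpness studied by Marcotte and Zhu [18].

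**Definition 2** $\mathrm{VIP}(C,F)$ is *weakly sharp at* $\bar x\in S=\mathrm{Sol}(C,F)$ if, for some $\sigma>0$,
$$\langle F(\bar x),x-\bar x\rangle\ge\sigma\,\mathrm{dist}(x,S)\qquad\forall x\in C.\tag{6}$$

Under this condition, an extragradient step near $\bar x$ is exactly the projection onto the unknown set $S$.

**Lemma 5** *Let $F$ be Lipschitz continuous on $\mathcal H$ and pseudomonotone on $C$, and let (6) hold at $\bar x\in S$. Let $y^n\to\bar x$, let $\{\lambda_n\}$ lie in a compact subset of $(0,\infty)$, and put*
$$z^n=P_C(y^n-\lambda_nF(y^n)),\qquad C_n=\{x:\langle y^n-\lambda_nF(y^n)-z^n,x-z^n\rangle\le0\}.$$

(i) *$S=\{x\in C:\langle F(\bar x),x-\bar x\rangle=0\}$.*

(ii) *$P_C(y^n-\lambda_nF(z^n))=P_S(y^n)$ for all large $n$.*

(iii) *Statement* (ii) *also holds with $P_{C_n}$ in place of $P_C$ if $F$ is constant, or if $C$ is a half-space and $F(\bar x)\ne0$.*

*Proof* For $p,p'\in S$ we have $\langle F(p),p'-p\rangle\ge0$ and $\langle F(p'),p-p'\rangle\ge0$. Pseudomonotonicity turns the second inequality into the reverse of the first. Therefore
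$$\langle F(p),p'-p\rangle=0\qquad\forall p,p'\in S.\tag{7}$$
Together with (6), this gives (i).

We claim that if $f^n\to F(\bar x)$, then $c^n=P_C(y^n-\lambda_nf^n)$ tends to $\bar x$ and lies in $S$ for large $n$. Convergence follows from $\bar x=P_C(\bar x-\lambda_nF(\bar x))$. With $p^n=P_S(c^n)$, relations (6), (7) and Lemma 1 give
$$\sigma\|c^n-p^n\|\le\langle F(\bar x),c^n-p^n\rangle\le\Big(\|F(\bar x)-f^n\|+\frac{\|y^n-c^n\|}{\lambda_n}\Big)\|c^n-p^n\|.$$
The factor in parentheses tends to zero, which proves the claim.

Apply the claim first with $f^n=F(y^n)$ and then with $f^n=F(z^n)$. For large $n$, both $z^n$ and $P_C(y^n-\lambda_nF(z^n))$ lie in $S$. The latter point minimizes $\frac12\|x-y^n\|^2+\lambda_n\langle F(z^n),x\rangle$ over $C$, hence over $S$. By (7), the linear term is constant on $S$. This proves (ii).

If $F$ is constant, both projections in question equal $z^n$. If $F(\bar x)\ne0$, the normal vector $y^n-\lambda_nF(y^n)-z^n$ is nonzero for large $n$. When $C$ is a half-space, this implies $C_n=C$. So (iii) holds. □

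## 3 The Algorithm and Convergence Analysis

For the pseudomonotone SVIP we make three assumptions. The first two are those of [12].

- **(A1)** $F_1,F_2$ are Lipschitz continuous, with constants $L_1,L_2>0$, and pseudomonotone on $C$ and $Q$, respectively. Moreover, $\Omega\ne\emptyset$.
- **(A2)** For $i=1,2$ and $y\in\mathcal H_i$, we have $\limsup_n\langle F_i(p^n),y-q^n\rangle\le\langle F_i(p),y-q\rangle$ whenever $p^n$ and $q^n$ converge weakly to $p$ and $q$.
- **(A3)** With $x^*=P_\Omega(x^0)$, $\mathrm{VIP}(C,F_1)$ is weakly sharp at $x^*$ and $\mathrm{VIP}(Q,F_2)$ is weakly sharp at $Ax^*$.

In finite dimensions, (A2) follows from (A1). Below, a quotient with zero denominator means $+\infty$.

**Algorithm 1**

**Step 0.** Take $x^0\in\mathcal H_1$, $\lambda_0,\mu_0>0$, $\lambda,\mu\in(0,1)$ and $0<\delta<1/(\|A\|^2+1)$. Put $n=0$.

**Step 1.** Put $u^n=Ax^n$ and
$$v^n=P_Q(u^n-\mu_nF_2(u^n)),\qquad w^n=P_Q(u^n-\mu_nF_2(v^n)).$$

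**Step 2.** Put $y^n=x^n+\delta A^*(w^n-u^n)$ and
$$z^n=P_C(y^n-\lambda_nF_1(y^n)),\qquad t^n=P_C(y^n-\lambda_nF_1(z^n)).$$

**Step 3.** Update
$$\mu_{n+1}=\min\Big\{\mu_n,\frac{\mu\|u^n-v^n\|}{\|F_2(u^n)-F_2(v^n)\|}\Big\},\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\lambda\|y^n-z^n\|}{\|F_1(y^n)-F_1(z^n)\|}\Big\}.$$

**Step 4.** Put $x^{n+1}=\frac1{n+2}x^0+\frac{n+1}{n+2}t^n$ and output
$$\hat x^{n+1}=(n+2)x^{n+1}-(n+1)x^n=x^0-(n+1)(x^n-t^n).$$
Increase $n$ by one and return to Step 1.

In the *half-space version*, $t^n$ is computed by projecting onto the set $C_n$ of Lemma 5, and $w^n$ by projecting onto the analogous set $Q_n$. Apart from the output $\hat x^n$, which is never fed back, this version is the algorithm of [12] with weights $1/(n+2)$ and constant $\delta$.

**Lemma 6** ([12, Theorem 1]) *Under* (A1) *and* (A2), *both versions satisfy $x^n\to P_\Omega(x^0)$. This remains true if $\delta$ is replaced by a sequence $\{\delta_n\}$ in a compact subinterval of $(0,1/(\|A\|^2+1))$.*

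The cited theorem is stated for the half-space version. Its proof uses the definitions of $t^n$ and $w^n$ only through [12, Lemma 2]. The proof of that lemma needs only that the second projection is onto a closed convex set lying between $C$ and $C_n$, or between $Q$ and $Q_n$. It therefore covers both versions.

We first analyse (2) for a general operator. The recursion is required only from some index on, because Algorithm 1 takes this form only after finitely many steps.

**Theorem 1** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Let $\{x^n\}$ satisfy (2) for $n\ge n_0$, define $\hat x^n$ by (3), and put $x^*=P_{\mathrm{Fix}(T)}(x^0)$.*

(i) *As $j\to\infty$, the means $\frac1j\sum_{i=k}^{k+j-1}\hat x^i$ converge to $x^*$ uniformly in $k>n_0$.*

(ii) *If $T$ is averaged, then*
$$\hat x^n\to x^*,\qquad n(x^{n+1}-x^n)\to0,\qquad n(x^n-Tx^n)\to x^0-x^*.\tag{8}$$
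*In particular, $\liminf_n n\,\mathrm{dist}(x^n,\mathrm{Fix}(T))\ge\frac12\|x^0-x^*\|$.*

*Proof* After a translation we may assume $x^*=0$. Put $G=I-T$ and $k_0=n_0+1$. For $k\ge k_0$, let $\xi_k=x^{k-1}$ and $s_k=k\xi_k$. Then (2) and (3) become
$$s_{k+1}=x^0+kT\xi_k,\qquad \hat x^k=s_{k+1}-s_k=x^0-kG\xi_k.\tag{9}$$
By Lemma 2, $\xi_k\to0$. We proceed in three steps.

**Step 1** *A Lyapunov function for each lag.* Since $T0=0$, the numbers $\beta_k=k(\|\xi_k\|^2-\|T\xi_k\|^2)$ are nonnegative. For $j\ge1$ and $k\ge k_0$, define
$$E_j(k)=\|s_{k+j}-s_k\|^2+j\sum_{i=k}^{k+j-1}\beta_i\ \ge0 .$$
Let $m=k+j$. Expanding the squares shows that, for all $p,q\in\mathcal H$,
$$\|mp-kq\|^2=mk\|p-q\|^2+j\big(m\|p\|^2-k\|q\|^2\big).$$
Apply this to $(\xi_m,\xi_k)$ and to $(T\xi_m,T\xi_k)$, and subtract. By (9), $mT\xi_m-kT\xi_k=s_{m+1}-s_{k+1}$, so
$$\|s_m-s_k\|^2-\|s_{m+1}-s_{k+1}\|^2=mk\big(\|\xi_m-\xi_k\|^2-\|T\xi_m-T\xi_k\|^2\big)+j(\beta_m-\beta_k).$$
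The last term is cancelled by the change of the sum in $E_j$. Thus
$$E_j(k)-E_j(k+1)=k(k+j)\big(\|\xi_{k+j}-\xi_k\|^2-\|T\xi_{k+j}-T\xi_k\|^2\big)\ge0.\tag{10}$$

**Step 2** *Proof of* (i). From (10), $\|\hat x^k\|^2\le E_1(k)\le E_1(k_0)$. Hence $B=\sup_{k\ge k_0}k\|G\xi_k\|$ is finite by (9), and
$$0\le\beta_k=k(\|\xi_k\|-\|T\xi_k\|)(\|\xi_k\|+\|T\xi_k\|)\le2B\|\xi_k\|\to0.$$
Put $\varepsilon_j=\sqrt{E_j(k_0)}/j$. As $j\to\infty$,
$$\varepsilon_j^2=\Big\|\frac{(k_0+j)\xi_{k_0+j}-s_{k_0}}{j}\Big\|^2+\frac1j\sum_{i=k_0}^{k_0+j-1}\beta_i\to0.$$
Using (10) again, we obtain for every $k\ge k_0$
$$\Big\|\frac1j\sum_{i=k}^{k+j-1}\hat x^i\Big\|=\frac{\|s_{k+j}-s_k\|}{j}\le\frac{\sqrt{E_j(k)}}j\le\varepsilon_j .\tag{11}$$

**Step 3** *Proof of* (ii). Sum (10) for $j=1$ and use (4):
$$\nu\sum_{k\ge k_0}k(k+1)\|G\xi_{k+1}-G\xi_k\|^2\le E_1(k_0).$$
In particular, $k(G\xi_{k+1}-G\xi_k)\to0$. By (9),
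$$\hat x^{k+1}-\hat x^k=-k(G\xi_{k+1}-G\xi_k)-G\xi_{k+1}\to0 .$$
For fixed $j$, the difference between $\hat x^k$ and the mean in (11) therefore tends to zero as $k\to\infty$. Consequently $\limsup_k\|\hat x^k\|\le\varepsilon_j$ for every $j$, and $\hat x^k\to0$.

The other limits in (8) follow from
$$(n+1)(x^{n+1}-x^n)=\hat x^{n+1}-x^{n+1},\qquad (n+1)Gx^n=x^0-\hat x^{n+1}.$$
The last assertion follows from $\|Gx\|\le2\,\mathrm{dist}(x,\mathrm{Fix}(T))$. □

**Remark 1** Nonexpansiveness alone does not give (ii), since $T=-I$ yields $\hat x^n=(-1)^nx^0$. It does give stability. If $n_0=0$, then $E_1(1)=\|x^0-x^*\|^2$, so $\|\hat x^n-x^*\|\le\|x^0-x^*\|$ for all $n$.

For averaged $T$ and $x^0\ne x^*$, Theorem 1 shows that $x^n$ cannot converge faster than $1/n$. The extrapolated points can.

**Theorem 2** *In the setting of Theorem 1, let $T$ be averaged and piecewise affine. Then there are $q\in(0,1)$ and $d\in\mathcal H$ such that*
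$$\hat x^n=x^*+O(q^n),\qquad x^n=x^*+\frac d{n+1}+O(q^n).\tag{12}$$
*The vector $d$ satisfies $d-T'd=x^0-x^*$, where $T'$ is the directional derivative of $T$ at $x^*$. In particular, $d\neq0$ if $x^0\ne x^*$.*

*Proof* We keep the notation and the normalization $x^*=0$ of the previous proof.

**Step 1** *The rescaled iteration is eventually autonomous.* A sufficiently small ball about $0$ meets only those pieces of $T$ that contain $0$. Inside such a ball, each of these pieces coincides with a polyhedral cone. Since $T0=0$, the operator $T$ is linear on each of them. Hence $T'h=\lim_{t\downarrow0}T(th)/t$ is positively homogeneous, piecewise affine, and equal to $T$ near $0$. By scaling, $T'$ satisfies (4) everywhere.

Since $\xi_k\to0$, relation (9) gives
$$s_{k+1}=Ws_k\quad\text{for all large }k,\qquad\text{where } Ws=x^0+T's.$$
The operator $W$ is piecewise affine and satisfies (4).

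**Step 2** *$W$ has a fixed point.* By Theorem 1, $s_k-Ws_k=-\hat x^k\to0$. The range of $I-W$ is a finite union of polyhedra, so it is closed and contains $0$. Thus $Z=\mathrm{Fix}(W)$ is nonempty.

**Step 3** *Linear convergence.* Put $D_k=\mathrm{dist}(s_k,Z)$. By Lemma 3, $D_k\le\kappa\|\hat x^k\|$ for large $k$, and we may take $\kappa^2>\nu$. Apply (4) for $W$ to $s_k$ and $P_Z(s_k)$. For large $k$,
$$D_{k+1}^2\le D_k^2-\nu\|\hat x^k\|^2\le(1-\nu/\kappa^2)D_k^2 .$$
With $q=(1-\nu/\kappa^2)^{1/2}$, we get $\|\hat x^k\|\le D_k/\sqrt\nu=O(q^k)$. Since $\hat x^k=s_{k+1}-s_k$, the sequence $\{s_k\}$ has a limit $d$, with $s_k=d+O(q^k)$ and $d=Wd$. Finally, $x^n=s_{n+1}/(n+1)$. □

We now return to the SVIP.

**Theorem 3** *Assume* (A1)–(A3). *Then Algorithm 1 satisfies*
$$\hat x^n\to x^*=P_\Omega(x^0),\qquad n(x^n-t^n)\to x^0-x^*.$$
*If both spaces are finite-dimensional and $C,Q$ are polyhedra, then (12) holds for some $d\in\mathcal H_1$ and $q\in(0,1)$.*

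*The same conclusions hold for the half-space version if each of the two variational inequalities satisfies one of the alternatives in Lemma 5*(iii), *at $x^*$ and $Ax^*$ respectively.*

*Proof* Put $S_1=\mathrm{Sol}(C,F_1)$ and $S_2=\mathrm{Sol}(Q,F_2)$. By induction,
$$\min\{\lambda_0,\lambda/L_1\}\le\lambda_n\le\lambda_0,\qquad \min\{\mu_0,\mu/L_2\}\le\mu_n\le\mu_0.$$
Lemma 6 gives $x^n\to x^*$, so $u^n\to Ax^*$. By Lemma 5, $w^n=P_{S_2}(u^n)$ for large $n$. Hence $w^n-u^n\to0$ and $y^n\to x^*$. A second application of Lemma 5 gives $t^n=P_{S_1}(y^n)$ for large $n$.

Thus (2) holds from some index on, with
$$T=P_{S_1}\big(I+\delta A^*(P_{S_2}-I)A\big).\tag{13}$$
By Lemma 4, $T$ is averaged and $\mathrm{Fix}(T)=\Omega$, so Theorem 1 applies. If $C,Q$ are finite-dimensional polyhedra, then so are $S_1,S_2$ by Lemma 5(i). In that case $T$ is piecewise affine and Theorem 2 applies. □

**Remark 2** The conclusion $\hat x^n\to x^*$ can fail in finite dimensions with polyhedral sets in each of the following situations:

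(a) for either version, if (A3) is omitted;

(b) for the half-space version under (A1)–(A3), if the additional condition in Theorem 3 is omitted.

*Proof* Let $\varphi(\tau)=(2+\sin(4\ln|\tau|))\tau$, with $\varphi(0)=0$. This function is $7$-Lipschitz. It is pseudomonotone because it has the sign of $\tau$. We first show that no real sequence satisfies
$$n\varphi(\tau_n)\to\ell>0\quad\text{and}\quad n(\tau_{n+1}-\tau_n)\to0.\tag{14}$$

Suppose that (14) holds. After discarding finitely many terms, $n\tau_n$ lies in a compact subset of $(0,\infty)$. Hence $\tau_{n+1}/\tau_n\to1$, and $\theta_n=4\ln\tau_n$ tends to $-\infty$ with increments tending to zero. For large integers $l$, let $n_l\le m_l$ be the first indices at which $\theta_n\le\frac{3\pi}2-2\pi l$ and $\theta_n\le\frac\pi2-2\pi l$, respectively. Then
$$\varphi(\tau_{m_l})/\varphi(\tau_{n_l})\to3e^{-\pi/4}>1.$$
By (14), the same quotient equals $(1+o(1))n_l/m_l\le1+o(1)$. This is a contradiction.

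In both examples we take $Q=\mathcal H_2=\mathcal H_1$, $A=I$ and $F_2=0$, so that $y^n=x^n$. The solution set will be $\{0\}$, and Lemma 6 gives $x^n\to0$. If also $\hat x^n\to0$, then Step 4 of the algorithm implies
$$n(x^{n+1}-x^n)\to0,\qquad n(x^n-t^n)\to x^0.\tag{15}$$

(a) Let $C=\mathcal H_1=\mathbb R$, $F_1=\varphi$, $x^0=1$ and $\lambda_0\le\lambda/7$. The two versions coincide, and $\lambda_n=\lambda_0$. We have $z^n=x^n-\lambda_0\varphi(x^n)$ and $x^n-t^n=\lambda_0\varphi(z^n)$. So (15) would give (14) for $\tau_n=z^n$.

(b) Let $\mathcal H_1=\mathbb R^2$, $C=[0,\infty)\times\{0\}$ and $F_1(x)=(1,f(x_2))$, where $f(\tau)=\tau-\varphi(\tau)/2$. Since $F_1=(1,0)$ on $C$, assumptions (A1)–(A3) hold. Take $x^0=(0,1)$, $\lambda_0=1$ and $\lambda=\frac12$. The bound $|f(\tau)|\le|\tau|/2$ gives $\lambda_n=1$ for all $n$.

Put $\tau_n=x^n_2$. For large $n$ we have $z^n=0$, and $C_n$ has the outer normal $\omega=(x_1^n-1,\varphi(\tau_n)/2)$. The point to be projected is $\omega+(0,f(\tau_n))$, which lies outside $C_n$ for large $n$. Therefore
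$$t_2^n=f(\tau_n)\big(1-\omega_2^2/\|\omega\|^2\big),\qquad \tau_n-t^n_2=\big(\tfrac12+o(1)\big)\varphi(\tau_n).$$
Again (15) would give (14). □

For monotone mappings, a suitable choice of $U_1,U_2$ in (1) makes weak sharpness unnecessary. Choice (c) below uses the projection and contraction direction of He [10].

**Corollary 1** *Let $\Omega\ne\emptyset$, $\delta>0$ and $\delta\|A\|^2<1$. Choose $U_1$ in one of the following ways, and choose $U_2$ likewise from $(Q,F_2)$.*

(a) *$F_1=0$ and $U_1=P_C$.*

(b) *$F_1$ is $\eta$-inverse strongly monotone and $U_1=P_C(I-\gamma F_1)$, with $0<\gamma<2\eta$.*

(c) *$F_1(x)=Mx+f$, where $M$ is bounded, linear and monotone, and*
$$U_1x=x-\gamma(I+M^*)\big(x-P_C(x-F_1(x))\big),\qquad 0<\gamma\le\|I+M\|^{-2}.$$

(d) *$F_1$ is monotone and $L_1$-Lipschitz, $0<\gamma<1/L_1$, and $U_1x$ is the solution $z$ of $z=P_C(x-\gamma F_1(z))$.*

*Then the sequences defined by (1)–(3) satisfy (8) with $x^*=P_\Omega(x^0)$. If the spaces are finite-dimensional, $C,Q$ are polyhedra, and only* (a) *or* (c) *is used, then (12) holds.*

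*Proof* By Lemma 4 and Theorems 1 and 2, it suffices to check that $U_1$ is averaged with fixed point set $\mathrm{Sol}(C,F_1)$. Piecewise affinity under the last hypothesis is clear.

The fixed points are identified by Lemma 1. In (c) we also use that $I+M^*$ is injective, by monotonicity. It remains to verify (4), which is immediate in (a). Write $h=x-y$.

In (b), with $e=F_1(x)-F_1(y)$, we have $\langle e,h\rangle\ge\eta\|e\|^2$. Hence $\|h-\gamma e\|^2\le\|h\|^2-\gamma(2\eta-\gamma)\|e\|^2$, and $U_1$ is a composition of averaged operators.

In (c), let $r$ be the difference of the values of $I-P_C(I-F_1)$ at $x$ and $y$. Lemma 1 gives $\langle h-r,r-Mh\rangle\ge0$. Thus
$$\langle(I+M^*)r,h\rangle\ge\|r\|^2+\langle Mh,h\rangle\ge\gamma\|(I+M^*)r\|^2,$$
which yields (4) with $\nu=1$.

In (d), $U_1$ is well defined by the contraction principle. Lemma 1 and monotonicity give $\|U_1x-U_1y\|^2\le\langle U_1x-U_1y,h\rangle$, which again is (4) with $\nu=1$. □

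Case (a) is the SFP algorithm of [12, Corollary 1] with our parameters. Case (c) gives R-linear convergence to the *nearest* solution of every solvable finite-dimensional SVIP with monotone affine mappings and polyhedral sets. It uses two projections per iteration.

## 4 Numerical Results

We now analyse the experiment of [12, Section 4]. The new figures below are evaluations of explicit formulas, not the output of a computer run.

Let $a=(1,-1,-1,2)$, $b=(2,-3)$ and $Ax=(x_1+x_3+x_4,\ x_2+x_3-x_4)$. The data are
$$C=\{x:\langle a,x\rangle\ge-1\},\qquad F_1(x)=(\sin\|x\|+2)a,$$
$$Q=\{u:\langle b,u\rangle\ge-4\},\qquad F_2(u)=(\sin\|u\|+3)b.$$
The starting point is $x^0=(-1,1,2,-3)$, and $x^*=\frac1{17}(10,8,-11,-15)$. The half-space version is used, with the variable step $\delta_n=(n+1)/(6n+8)$.

The sets $S_1,S_2$ are the boundary hyperplanes of $C,Q$. Assumptions (A1)–(A3) and the second alternative of Lemma 5(iii) hold. The argument leading to (13) therefore applies, with $\delta_n$ in place of $\delta$.

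Put $c=A^*b=(2,-3,-1,5)$ and $h^n=(n+1)(x^n-x^*)$. We have $x^0-x^*=(18c-63a)/17$. At every iteration, $y^n-x^n$ is a multiple of $c$ and $t^n-y^n$ is a multiple of $a$. Hence $h^n\in\mathrm{span}\{a,c\}$ for all $n$. With $\Pi$ the projection onto $a^\perp$, formula (13) gives, for large $n$,
$$h^{n+1}=x^0-x^*+\Pi\Big(h^n-\frac{\delta_n}{13}\langle c,h^n\rangle c\Big).$$
Here $\|a\|^2=7$, $\langle a,c\rangle=16$ and $\|\Pi c\|^2=17/7$. It follows that eventually $\langle a,h^n\rangle=-9$, while $\rho_n=\langle c,h^n\rangle$ satisfies
$$\rho_{n+1}=\Big(1-\frac{17\delta_n}{91}\Big)\rho_n+\frac{18}7 .\tag{16}$$

Put $\zeta_n=\rho_n-\frac{234}{17\delta_n}$. Since $1/\delta_n=6+2/(n+1)$,
$$\zeta_{n+1}=\Big(1-\frac{17\delta_n}{91}\Big)\zeta_n+\frac{468}{17(n+1)(n+2)} .$$
The coefficient of $\zeta_n$ tends to $1-\frac{17}{546}\in(0,1)$, so $n^2\zeta_n\to\frac{468}{17}\cdot\frac{546}{17}$. Consequently
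$$\rho_n\to\frac{1404}{17},\qquad n^2(\rho_{n+1}-\rho_n)=-\frac{17\delta_n}{91}n^2\zeta_n\to-\frac{468}{17}.$$
Since $\hat x^{n+1}-x^*=h^{n+1}-h^n$ is eventually a multiple of $\Pi c$, we obtain
$$h^n\to d=\frac1{289}(-3879,\,-8397,\,16155,\,4518),\qquad \|d\|\approx66.2838,$$
$$n^2\|x^{n+1}-x^n\|\to\|d\|,\qquad n^2\|\hat x^n-x^*\|\to\frac{468}{17}\sqrt{\frac7{17}}\approx17.7 .$$

The stopping rule is not stated in [12]. For the usual rule $\|x^{n+1}-x^n\|\le\epsilon$, the leading term predicts $\sqrt{\|d\|/\epsilon}$ iterations. Rounding up gives all four tabulated counts.

**Table 1** Reported counts, predicted counts, and leading terms of the errors

| $\epsilon$ | Count $n$ in [12] | $\sqrt{\lVert d\rVert/\epsilon}$ | Error of $x^n$ | Error of $\hat x^n$ |
|---|---|---|---|---|
| $10^{-5}$ | 2575 | 2574.6 | $2.6\cdot10^{-2}$ | $2.7\cdot10^{-6}$ |
| $10^{-6}$ | 8142 | 8141.5 | $8.1\cdot10^{-3}$ | $2.7\cdot10^{-7}$ |
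| $10^{-7}$ | 25746 | 25745.6 | $2.6\cdot10^{-3}$ | $2.7\cdot10^{-8}$ |
| $10^{-8}$ | 81415 | 81414.8 | $8.1\cdot10^{-4}$ | $2.7\cdot10^{-9}$ |

The expression $x^*+d/(n+1)$ also matches every printed digit of the vector $x^{225081}$ in [12]. Two other items there are not reproduced: the vectors listed in the table, and the count $225081$ for $\epsilon=10^{-9}$, where the formula predicts $257457$.

The remaining error of order $n^{-2}$ is caused by the variation of $\delta_n$, so a constant step matters for the linear rate in Theorem 3. With $\delta=1/6$, recursion (16) gives the same $d$ and
$$\|\hat x^n-x^*\|=O\big((529/546)^n\big).$$

## 5 Conclusion

For an averaged operator with a fixed point, the Halpern iterates with weights $1/(n+2)$ are the means of a sequence that converges strongly to the nearest fixed point. For piecewise affine averaged operators in finite dimensions, the error is a bias $d/(n+1)$ plus a geometrically small remainder, and two consecutive iterates suffice to remove the bias. Theorem 3 and Corollary 1 carry these facts over to weakly sharp and to monotone SVIPs under the stated conditions, while Remark 2 shows that pseudomonotonicity alone is not enough. The constants in the linear rate depend on the instance, so there is no conflict with the worst-case lower bound of [19].
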